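# A longer context need not make maximum likelihood models consistent for planning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sequence model with a context of $s$ input–output pairs is an $s$-th order Markov model. If the system has a hidden state, such a model is usually misspecified, and the standard remedy is to increase $s$. We study this remedy for systems with finitely many states, inputs and outputs. The model is the infinite-data maximum likelihood estimate from a stationary, ergodic experiment in which every input is always tried with probability bounded away from zero.

Our main result is that the remedy can fail for planning. We construct a system with four hidden states and an observed reward, and train on white-noise inputs. For all large $s$, the optimal average reward of the model exceeds that of the system by a fixed constant, and every optimal plan of horizon $2s$ loses a fixed amount per step when executed. With sixteen states and a reward that depends on a fixed number of recent observations, the model can promise $1-\varepsilon$ where at most $\varepsilon$ is attainable.

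Average one-step prediction errors do not reveal this failure. Without assuming filter stability, we show that the average squared Hellinger error under every new controller is $O((K_s+\log s)/s)$, where $K_s$ measures the memory of the training controller. The dependence on $K_s$ is sharp. If $K_s=o(s)$, clearing the context periodically, instead of sliding it, asymptotically removes the overestimate for one-step rewards.

## I. Introduction

Learned sequence models are often used as simulators. A planner proposes an input, the model draws an output, and the pair is appended to the context. Once the context is full, the oldest pair is dropped. The resulting plan is useful only if the simulation resembles what the system would do.

Løvland, Grimstad and Imsland [1] ask when maximum likelihood (ML) estimation from closed-loop data captures the effect of intervening on the input. They prove consistency when the closed loop and the models are $s$-th order Markov, the model class contains the system, and the data have full support. However, a system with a hidden state is generally not Markov of any order. In linear system identification this causes little difficulty, because ARX models of growing order converge to the system under standard stability and excitation conditions [2]. One may hope that a growing context does the same for probabilistic sequence models.

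We examine this hope for systems with finitely many hidden states, inputs and outputs. We allow infinite data, exact optimization and unrestricted model capacity, and we assume a stationary, ergodic and fully exciting experiment. The answer depends on how the model is used.

- **Prediction converges if the training controller forgets.** The average one-step error on real data then tends to zero, uniformly over all controllers that might later be applied (Theorem 1). The system itself does not have to forget.
- **Planning can fail even after white-noise training.** For one fixed four-state system, a planner can earn reward in the model at a rate which the system does not allow. The excess does not shrink as $s$ grows (Theorem 2).
- **The sliding window causes the overestimate.** Clearing the context periodically removes it in the limit, provided the training controller forgets (Proposition 1).

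The second statement is our main result. It is easy to mislead a finite window once, by waiting until it has forgotten the state. Theorem 2 requires misleading it at a positive fraction of all steps, although each attempt produces evidence which stays in the context for $s$ steps. Our planner makes this evidence cancel. It times its inputs according to the observations that are about to leave the window.

The result is asymptotic, and we have not optimized its constants, which are very small in the four-state case. The plans use feedback and have a horizon longer than the context. We make no claim of failure for a fixed discount factor.

### A. Structure of paper

Section II reviews related work. Sections III and IV give the problem and the assumptions. Section V treats prediction, and Section VI treats planning. Section VII describes the systems behind the negative results, and Section VIII concludes. The longer proofs are in the appendices.

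### B. Notation

We write $Z_t=(U_t,Y_t)$ for an input and the output that follows it, and $Z_{i:j}=(Z_i,\dots,Z_j)$. A *word* is a finite sequence of such pairs. Distributions on the state space are row vectors, $e_x$ is the point mass at $x$, and $\mathbf 1$ is a column of ones. Vector inequalities hold entrywise. The squared Hellinger distance is $h^2(p,q)=1-\sum_y\sqrt{p(y)q(y)}$.

## II. Related work

*a) Identification in closed loop.* Convergence and bias of prediction error methods are classical topics [2]–[4], and [1] takes them up for probabilistic models. Ortega et al. [5] point out that a sequence model can mistake its own inputs for evidence about a hidden variable. Lemma 1 expresses this effect for a truncated context, and Theorem 1 bounds its cost.

*b) Prediction with a short context.* Sharan et al. [6] show that a context of length $s$ predicts an $n$-state hidden Markov model with average relative entropy error $O((\log n)/s)$, without mixing assumptions. Park and Tu [7] extend this to continuous states and to action prediction. In both works, the predictor is evaluated on the process from which it was derived. Theorem 1 allows the controller to change after training. Like those results, it is related to the merging of opinions of Blackwell and Dubins [8].

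*c) Planning with a finite window.* A common approximation in partially observed control restarts the filter from a fixed prior placed $s$ steps in the past. For white-noise training data, this is exactly the ML model. Near-optimality results for such approximations use filter stability or observability [9]–[12]. Theorem 2 shows that the average-reward value need not converge without a condition of this kind. This holds even if the reward is observed, all states communicate, and the filter forgets exponentially on the training data. To our knowledge, this was not known.

Chatterjee, Saona and Ziliotto [13] use a system with an absorbing trap to show that finite-recall *controllers* can be suboptimal. Our result concerns an optimistic *model* of a system without traps. Compounding of model errors and their exploitation by planners are studied in [14], [15]. Here the exploitable gap stays fixed while the average prediction error tends to zero under every controller.

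## III. Problem statement

### A. Dataset

The system has $n$ hidden states and finite input and output sets. In state $X_t=x$, the input $U_t=u$ produces the output $y$ and next state $x'$ with probability $M_{u,y}(x,x')$. For a word $w=z_1\cdots z_k$, put $M_w=M_{z_1}\cdots M_{z_k}$. We call $w$ *possible* if $M_w\ne0$.

The dataset $Z_{1:T}$ is collected under a *training controller*, which draws $U_t$ from $\pi(\cdot\mid Z_{-\infty:t-1})$. It has no other access to the hidden state.

### B. Model class

The class $\mathcal M_s$ consists of all conditional distributions $q(y\mid w,u)$, where $w$ is a word of length $s$. To *simulate* a model, we fix an initial context $Z_{1-s:0}$ and draw each $Y_t$ from $q(\cdot\mid Z_{t-s:t-1},U_t)$.

### C. Objective function

The ML estimator $\hat q_T$ maximizes
$$L_T(q)=\frac1T\sum_{t=s+1}^T\log q(Y_t\mid Z_{t-s:t-1},U_t)$$
over $\mathcal M_s$. On the contexts and inputs that occur in the data, it equals the empirical conditional frequency. We denote its limit as $T\to\infty$ by $q_s$.

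### D. Goal

A *test controller* $\sigma$ is any causal, possibly randomized, rule for choosing inputs from the observed pairs. It may depend on $s$. We ask two questions as $s\to\infty$.

1. *Prediction.* If $\sigma$ acts on the system, does $q_s$ predict the next output correctly?
2. *Planning.* If $\sigma$ is optimized in the simulation of $q_s$, is the resulting reward attainable?

Given a reward $r(u,y)$, let $J_H(x,\sigma)$ be the expectation of $\sum_{t=1}^H r(Z_t)$ on the system started at $x$. Let $\hat J_H(\sigma)$ be the same expectation in the simulation of $q_s$.

## IV. Assumptions

### A. Stationarity and excitation

We make two assumptions about the experiment.

**(A1)** The process $\{X_t,Z_t\}_{t\in\mathbb Z}$ is stationary and ergodic. The distribution $\nu$ of $X_t$ satisfies $\nu_{\min}=\min_x\nu(x)>0$.

**(A2)** The probabilities $\pi(u\mid\cdot)$ are bounded below by a positive constant.

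Together these imply that every possible word, followed by any input, occurs with positive frequency. They play the role of the ergodicity and full support conditions in [1].

### B. Controller memory

We impose no forgetting condition on the system. Instead, we measure the memory of the training controller by
$$K_s=\sum_{k=0}^s\ \sup_{u,\ |w|=k,\ \zeta,\ \zeta'}\log\frac{\pi(u\mid\zeta w)}{\pi(u\mid\zeta' w)},$$
where $\zeta$ and $\zeta'$ range over infinite pasts.

Independent, identically distributed inputs give $K_s=0$. Under (A2), a controller that uses a fixed number of recent pairs has bounded $K_s$. If its dependence on the remote past fades uniformly, at any rate, then $K_s=o(s)$.

## V. Convergence

We first identify the limit of the estimator. It is a Bayesian filter whose prior is distorted by the training controller.

**Lemma 1.** *Assume (A1) and (A2). For every possible word $w$ of length $s$ and every $u,y$, almost surely*
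$$\hat q_T(y\mid w,u)\to q_s(y\mid w,u)=\frac{\mu M_wM_{u,y}\mathbf 1}{\mu M_w\mathbf 1}.\tag{1}$$
*Here $\mu$ is a distribution which depends on $(w,u)$ and satisfies $\mu\ge e^{-K_s}\nu$. In particular, $\mu=\nu$ if $K_s=0$.*

*Proof.* By the ergodic theorem, the empirical frequencies converge to the stationary conditional probabilities. Write $w=z_{1:s}$ and $(u,y)=z_{s+1}$, and put
$$\Pi(\zeta)=\prod_{k=0}^s\pi(u_{k+1}\mid\zeta z_{1:k}).$$
Conditioning on $X_1$ and the past gives
$$\mathbf P(Z_{1:s+1}=z_{1:s+1})=\tilde\mu M_wM_{u,y}\mathbf 1,\qquad \tilde\mu(x)=\mathbf E\big[\Pi(Z_{-\infty:0});X_1=x\big].\tag{2}$$
The vector $\tilde\mu$ does not depend on $y$. Let $\mu$ be its normalization. Any two values of $\Pi$ have ratio at most $e^{K_s}$, so $\mu\ge e^{-K_s}\nu$. ∎

The system only generates possible words. So does the simulation of $q_s$, when started from a possible context. Thus (1) specifies everything we need.

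Now apply a test controller to the system. Let $p_t$ be the true distribution of $Y_t$ given $(Z_{1:t-1},U_t)$, and let $q_{s,t}=q_s(\cdot\mid Z_{t-s:t-1},U_t)$.

**Theorem 1.** *Assume (A1) and (A2). For every initial distribution, every test controller and every $t_0\ge s\ge1$,*
$$\frac1s\sum_{t=t_0+1}^{t_0+s}\mathbf E\,h^2(p_t,q_{s,t})\le\frac{nK_s+n\log(4ns^2/\nu_{\min})+1}{s}.$$

*Proof.* See Appendix A. ∎

The term $nK_s/s$ bounds the bias caused by the training controller. Section VII-A shows that its dependence on $K_s$ cannot be improved, and that the error need not vanish when $K_s$ grows linearly.

## VI. Consistency

Theorem 1 concerns contexts produced by the system. During planning, the contexts are produced by the model, and the conclusion changes.

**Theorem 2.** *There exist a system with four hidden states, a reward $r(u,y)$, and constants $\eta>0$ and $s_0$ with the following properties when the training inputs are independent and uniform.*

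*(i) Assumptions (A1) and (A2) hold, and $K_s=0$. Every word has positive probability, and every state can be reached from every other. On the training data, for a constant $C$ and all $t>s$,*
$$\mathbf E\,|\log p_t(Y_t)-\log q_{s,t}(Y_t)|^2\le C\,(10/11)^s.$$

*(ii) For all $x$, $\sigma$ and $H$, we have $J_H(x,\sigma)\le1$. One input, called* rest, *has reward zero and sends the system to a fixed state $x_0$. From this state, $\max_\sigma J_H(x_0,\sigma)=0$.*

*Let $s\ge s_0$, and start the simulation from any context whose last input is* rest.

*(iii) If $H\le s$, then $\hat J_H(\sigma)=J_H(x_0,\sigma)$ for every $\sigma$. If $H\ge2s$, then*
$$\max_\sigma\hat J_H(\sigma)\ge\eta H/2.$$

*(iv) If $H\ge2s$, every $\sigma$ with $\hat J_H(\sigma)\ge\eta H/4$, and hence every optimal plan, satisfies*
$$J_H(x_0,\sigma)\le-\eta^2s/4.$$

*Proof.* The system is given in Section VII-B, and the proof in Appendix B. ∎

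Part (i) says that the true predictor satisfies the exponential forgetting condition (S1) of [1]. By Theorem 1, the average prediction error is $O((\log s)/s)$ under every controller, including the plans in (iv). Nevertheless, the optimal long-run average reward is zero for the system and at least $\eta/2$ for the model, whatever the value of $s\ge s_0$.

The failure also occurs for the estimator itself. For fixed $s$ and $H$, Lemma 1 shows that the values under $\hat q_T$ converge to $\hat J_H$, uniformly in $\sigma$. Almost surely, (iv) therefore applies to every optimal plan for $\hat q_T$ once $T$ is large.

If the reward may inspect a fixed number of recent observations, the gap can be nearly as large as the range of the reward.

**Corollary 1.** *There is a system with sixteen hidden states, trained with independent uniform inputs, with the following property. For every $\varepsilon>0$, there exist $N$ and a $\{0,1\}$-valued reward $\rho(Z_{t-N+1:t})$ such that:*

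- *on the system, every controller has expected reward at most $\varepsilon$ at every time $t\ge N$;*
- *for all sufficiently large $s$, some controller has long-run average expected reward at least $1-\varepsilon$ in the simulation of $q_s$.*

*Proof.* See Appendix C. ∎

We next show how to avoid the overestimate. In a *restarted simulation*, the context is cleared every $s+1$ steps. Within each block, the outputs are drawn successively from $q_0,q_1,\dots,q_s$. Let
$$\bar g=\lim_{H\to\infty}\frac1H\max_{x,\sigma}J_H(x,\sigma)$$
be the best-case average reward of the system. The limit exists by subadditivity, and it is zero in Theorem 2.

**Proposition 1.** *Assume (A1), (A2) and $K_s=o(s)$, and fix a reward $r(u,y)$ and $\varepsilon>0$. For all large $s$, every controller has expected average reward at most $\bar g+\varepsilon$ in every block of the restarted simulation.*

*Proof.* Let $z=z_{1:s+1}$ be a possible word. Its stationary probability is
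$$\prod_{k=0}^s\mathbf P(u_{k+1}\mid z_{1:k})\,q_k(y_{k+1}\mid z_{1:k},u_{k+1}).$$
By (2), this is at most $\nu M_z\mathbf 1\prod_k\sup_\zeta\pi(u_{k+1}\mid\zeta z_{1:k})$. Each factor $\mathbf P(u_{k+1}\mid z_{1:k})$ is at least the corresponding infimum over $\zeta$. Hence
$$\prod_{k=0}^sq_k(y_{k+1}\mid z_{1:k},u_{k+1})\le e^{K_s}\,\nu M_z\mathbf 1.$$
Under any controller, an event in one block is therefore at most $e^{K_s}$ times as likely as it is on the system started from $\nu$.

Choose $L$ with $\max_{x,\sigma}J_L(x,\sigma)\le L(\bar g+\varepsilon/4)$, and divide the block into pieces of length $L$ and a shorter remainder. On the system, the reward of each piece is bounded and has conditional mean at most $L(\bar g+\varepsilon/4)$. By the Azuma–Hoeffding inequality, for large $s$ the block average exceeds $\bar g+\varepsilon/2$ with probability at most $e^{-cs}$, where $c>0$ does not depend on the controller. In the simulation, this probability is at most $e^{K_s-cs}\to0$. Since the reward is bounded, the claim follows. ∎

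## VII. Examples

### A. Bias caused by the training controller

Let the state and output be binary. There are four inputs: *set 0*, *set 1*, *hold* and *measure*. The first two set the state, and the other two preserve it. A measurement returns the state with probability $2/3$. All other inputs return a fair coin.

Fix $k\in\{1,2,\dots,\infty\}$. If the last $k$ inputs include a set command and the latest such command is *set 1*, the training controller chooses *hold* with probability $3/4$ and each other input with probability $1/12$. Otherwise it chooses uniformly. Set commands regenerate the process, so (A1) and (A2) hold. Moreover,
$$K_s=\min(k,s+1)\log3.$$

Suppose that $\ell=\min(k,s)\ge12$, and put $j=\lfloor\ell/4\rfloor$. Start the system in state 0 and repeat the following open-loop input: $s$ holds, $j$ measurements and $s-j$ holds.

At each measurement, the context and current input contain at most $j$ measurements and otherwise only holds. In (2), we have $\tilde\mu(0)\le4^{-(s+1)}$. The event $\{U_0=\textit{set 1}\}$ alone gives
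$$\tilde\mu(1)\ge\tfrac1{12}\,3^{\ell-2j}\,4^{-(s+1)}.$$
The outputs change the odds by a factor of at most $2^j$. The model's odds for state 1 are therefore at least $3^{\ell/4}/12>1$.

The model thus gives output 1 a probability of at least $1/2$, whereas the true probability is $1/3$. Each measurement contributes $h^2>1/70$, so the average error is at least a constant times $K_s/s$. For $k=\infty$, the controller stores just one bit, and the error does not vanish as $s\to\infty$.

### B. The four-state system

The states are $1,2,3$ and $*$. The eleven inputs are the eight *queries* $A\subseteq\{1,2,3\}$, together with *cash*, *prime* and *rest*. We call the empty query *wait*. For the purpose of generating outputs, *cash* has $A=\{1\}$, while *prime* and *rest* have $A=\emptyset$.

Put $\Lambda=2^{13}$. In state $x$, the output has two independent components.

- The **answer** $\alpha\in\{-1,+1\}$ equals $+1$ with probability $\Lambda/(1+\Lambda)$ if $x\in A$, and with probability $1/(1+\Lambda)$ otherwise.
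- The **tag** $\beta\in\{0,1,2,3\}$ is uniform if $x=*$. Otherwise it equals $0$ with probability $1/(4\Lambda)$, and the other three values are equally likely.

The transitions and base rewards are as follows.

| Input | Transition | Base reward $g$ |
|---|---|---|
| query | States $1,2,3$ are unchanged. State $*$ stays if $\beta=0$ and otherwise moves to $\beta$. | $0$ |
| *cash* | As for a query, followed by the rotation $1\to2\to3\to1$, which fixes $*$. | $\alpha$ |
| *prime* | Every state moves to $*$. | $-1$ |
| *rest* | Every state moves to $x_0=2$. | $0$ |

The reward is $r=g-\eta$, except that *rest* has reward zero. The constant $\eta$ is chosen in Appendix B.

Cashing pays only in state 1 and moves the system out of that state, so it yields no sustained profit on the system. Our planner never uses *prime*, but the model always allows for the possibility that the state was $*$ at the start of its context. If the oldest tags are $k$ zeros followed by $i$, this possibility multiplies the odds for $i$ by about $\Lambda^k$. The planner can therefore select what the model believes by waiting for suitable old tags.

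The difficulty is that answers accumulate in the context. Overcoming evidence of strength $\Lambda^d$ requires a wait of about $(4\Lambda)^d$ steps. Informally, if there were only two competing states, one would fall $d$ units behind with probability about $\Lambda^{-d}$, which is too often. With three states, the planner can arrange that both rivals rarely fall far behind together. Appendix B makes this precise.

## VIII. Concluding remarks

For finite hidden-state systems under (A1) and (A2), a long context gives accurate average prediction under every controller, provided that the training controller forgets. This does not make the sliding-window model valid for planning. Ergodicity, full support, exponential forgetting on the data and infinite white-noise training are together insufficient.

Two questions remain open here. We do not know whether, after white-noise training, an open-loop input or a controller with a fixed amount of memory can sustain a similar gap. We also do not have a characterization of the systems for which sliding-window planning is consistent.

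## Appendix A: Proof of Theorem 1

Put $\delta=e^{-K_s}\nu_{\min}$ and $R=ns^2/\delta$. Let $b$ be the true distribution of $X_{t_0+1}$ given $Z_{1:t_0}$. For $t_0<t\le t_0+s$, split the context into $v=Z_{t-s:t_0}$ and $v'=Z_{t_0+1:t-1}$. Let $\mu_t\ge\delta\mathbf 1^\top$ be the prior in (1) at time $t$, and define
$$b_t=\frac{\mu_tM_v}{\mu_tM_v\mathbf 1}.$$
Then $p_t$ and $q_{s,t}$ are obtained by filtering the same word $v'$, starting from $b$ and $b_t$ respectively.

*Step 1 – Comparing the starting distributions.* Let $a$ be the true distribution of $X_{t-s}$ given $Z_{1:t-s-1}$, so that $b=aM_v/(aM_v\mathbf 1)$. Put
$$W_t=\frac{\mathbf 1^\top M_v\mathbf 1}{aM_v\mathbf 1}.$$
Since $\delta a\le\mu_t\le\mathbf 1^\top$, we have $b_t\ge\delta b/W_t$.

The variable $W_t$ is a sum of $n$ likelihood ratios, in which the factors of the test controller cancel. Hence $\mathbf EW_t\le n$. Let $G$ be the event that $W_t\le ns^2$ for all $t$ in the block. It is determined by $Z_{1:t_0}$, and Markov's inequality gives $\mathbf P(G^c)\le1/s$. On $G$,
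$$b_t=b/R+\sum_xc_{t,x}e_x,\qquad0\le c_{t,x}\le1.$$

*Step 2 – Bounding one prediction error.* Define
$$\ell_t(x)=\frac{e_xM_{v'}\mathbf 1}{bM_{v'}\mathbf 1}.$$
Let $p_t^x$ be the prediction obtained by filtering $v'$ from $e_x$, chosen arbitrarily if $\ell_t(x)=0$. On $G$, the distribution $q_{s,t}$ is a mixture of $p_t$ and the $p_t^x$, in which $p_t^x$ has weight at most $\min(1,R\ell_t(x))$. Convexity gives
$$h^2(p_t,q_{s,t})\le\sum_x\min(1,R\ell_t(x))\,h^2(p_t,p_t^x).\tag{3}$$
The right side no longer involves the changing prior.

*Step 3 – Summing over time.* Fix $x$, and put $\xi_t=\sqrt{R\ell_t(x)}$, so that $\xi_{t_0+1}=\sqrt R$. Given $(Z_{1:t-1},U_t)$, the mean of $\xi_{t+1}$ is $\xi_t(1-h^2(p_t,p_t^x))$. By Jensen's inequality,
$$\mathbf E[\log(1+\xi_{t+1})\mid Z_{1:t-1},U_t]\le\log(1+\xi_t)-\frac{\xi_t}{1+\xi_t}h^2(p_t,p_t^x).$$
Since $\min(1,\xi^2)\le2\xi/(1+\xi)$, summation over the block yields
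$$\mathbf E\sum_t\min(1,R\ell_t(x))\,h^2(p_t,p_t^x)\le2\log(1+\sqrt R)\le\log(4R).$$
By (3), the expected total error on $G$ is at most $n\log(4R)$. On $G^c$ it is at most $s\,\mathbf P(G^c)\le1$. Dividing by $s$ proves the theorem. ∎

## Appendix B: Proof of Theorem 2

We use the system of Section VII-B.

*Step 1 – The data and the system.* All output probabilities are bounded below. The input *rest* regenerates the process, and *prime* followed by *wait* can reach every state. Thus (A1) and (A2) hold, with $K_s=0$ and $\nu(*)\ge1/11$.

Whenever the context contains a *rest*, the model's prediction equals the true one. In the training data, a context contains no *rest* with probability $(10/11)^s$. Since the log-probabilities are bounded, this proves (i). It also proves the first claim of (iii).

Define $\varphi(2)=0$, $\varphi(3)=1/2$ and $\varphi(1)=\varphi(*)=1$. For every state and input,
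$$\mathbf E[g(Z_t)+\varphi(X_{t+1})-\varphi(X_t)\mid X_t,U_t]\le0.\tag{4}$$
This is immediate for queries, *prime* and *rest*. For *cash*, put $\gamma=(\Lambda-1)/(\Lambda+1)\in(1/2,1)$. The left side equals $\gamma-1$ in state 1 and $1/2-\gamma$ in states 2 and 3. In state $*$ it is at most $-\gamma$. Summing (4) gives
$$J_H(x,\sigma)\le\varphi(x)-\eta\,\mathbf E\,\#\{t\le H:U_t\ne\textit{rest}\}.\tag{5}$$
Always resting earns zero, so (ii) follows.

*Step 2 – The effect of the oldest tags.* We now construct a controller for the simulation. It works in rounds of length $2s$, each of which follows a *rest* at relative time 0. It waits at times $1,\dots,s$, uses only queries and *cash* at times $s+1,\dots,2s-1$, and rests at time $2s$.

During the first half, the model is exact. The tags $\beta_1,\dots,\beta_s$ are therefore independent, with the distribution they have in state 2.

Let *hypothesis $l$*, for $l\in\{1,2,3\}$, be the statement that $X_{s+1}=l$. Under this hypothesis, the current state is $l$ rotated once for each *cash* so far. The controller can thus query any set of hypotheses. A *cash* queries the hypothesis that is currently in state 1. Let the *score* $S_l$ be the sum of the answers to all queries in this round that included hypothesis $l$.

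At time $s+j$, the context begins at time $j$. Suppose that $j+k\le s$ and
$$(\beta_j,\dots,\beta_{j+k})=(0,\dots,0,i),\qquad i\ne0.\tag{6}$$
Relative to the states $1,2,3$, the likelihood of these steps from $*$ is $\theta\Lambda^k$, where $\theta=3/(4-1/\Lambda)\ge3/4$. After these steps, all the mass of $*$ has moved to $i$. Later tags are equally likely under all three hypotheses. An answer $\alpha$ multiplies the relative weight of the queried hypotheses by $\Lambda^\alpha$. By (1), the model therefore gives hypothesis $l$ a weight proportional to
$$\big(\nu(l)+\mathbb 1_{\{l=i\}}\,\nu(*)\,\theta\Lambda^k\big)\Lambda^{S_l}.\tag{7}$$

Let $d=\max_lS_l-S_i$, and take $k=d+2$. The odds against $i$ are then at most $(44/3)\Lambda^{-2}\le1/\Lambda$. Consequently, any query that includes $i$ satisfies
$$\mathbf P(\alpha=-1\mid\text{past})\le2/\Lambda.\tag{8}$$

A *move* is specified by a target $i$ and a query that includes $i$. It consists of successive *attempts*, each lasting $k+1$ steps. An attempt starting at time $s+j$ checks (6).

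- If (6) holds, the controller makes the query immediately and waits for $k$ further steps. This ends the move.
- Otherwise it waits for $k+1$ steps and starts a new attempt.

Each attempt reads tags that no earlier attempt has read. If an attempt would not finish by time $2s-1$, the controller abandons it and waits until the final *rest*.

For the analysis, extend the tags to an infinite independent sequence, draw the answers according to (7), and never abandon an attempt. The weights (7) do not depend on unread tags. This unrestricted process can therefore be coupled to agree with the simulation until an attempt is abandoned. In Steps 3 and 4, conditioning refers to the tags read and the query answers received so far.

*Step 3 – Keeping the scores together.* Order the hypotheses by score as top, middle and bottom, breaking ties by a fixed rule. Let $d\le D$ be the deficits of the middle and bottom hypotheses relative to the top one.

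If $(d,D)=(0,0)$, the controller targets the hypothesis currently in state 1 and uses *cash*. Otherwise it targets the middle hypothesis and uses an ordinary query. In all cases, the deficit of the target is $d$. The table gives the query and the resulting pair of deficits.

| Deficits | Query | Answer $+1$ | Answer $-1$ |
|---|---|---|---|
| $d=D=0$ | *cash* | $(1,1)$ | $(0,1)$ |
| $d=0<D$ | middle and bottom | $(1,D)$ | $(1,D+1)$ |
| $d=1$ | middle and bottom | $(0,D-1)$ | $(2,D+1)$ |
| $2\le d<D$ | middle | $(d-1,D)$ | $(d+1,D)$ |
| $2\le d=D$ | middle | $(d-1,D)$ | $(d,D+1)$ |

We use a drift argument of Foster–Lyapunov type [16]. Put $\lambda=2^8$ and $V(d,D)=\omega(d)\lambda^D$, where
$$\omega(0)=4,\qquad\omega(1)=1,\qquad\omega(d)=4\lambda^{d-2}\quad(d\ge2).$$
In every row except the first, the answer $+1$ multiplies $V$ by at most $1/4$, and the answer $-1$ multiplies it by at most $4\lambda$. By (8), the expected multiplier is at most
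$$\frac14+\frac{8\lambda}{\Lambda}=\frac12.\tag{9}$$
Since $D\ge d$, we also have
$$V(d,D)\ge\lambda^{2d-2}=2^{16d-16}.\tag{10}$$

*Step 4 – The duration of a cycle.* A *cycle* starts with a move from $(0,0)$ and ends with the move that next returns to $(0,0)$. It contains exactly one *cash*.

A tag equals zero with probability $2^{-15}$, and equals a given nonzero value with probability at least $1/4$. The number of attempts in a move is thus geometric, with success probability at least $2^{-15(d+2)-2}$. A geometric variable with success probability $a$ has $L^2$ norm at most $2/a$. With $p=21/20$, the duration $\Delta$ of a move therefore satisfies
$$\mathbf E[\Delta^p\mid\text{earlier moves}]\le\big((d+3)\,2^{15d+33}\big)^p\le C_0V(d,D)\tag{11}$$
for an absolute constant $C_0$. The last inequality uses (10) and $15p<16$.

Number the moves of a cycle from zero. Let $V_j$ be the value of $V$ before move $j$, and set $V_j=0$ if the cycle has already ended. Then $V_0=4$ and $V_1\le4\lambda$. By (9), $\mathbf EV_j\le4\lambda\,2^{-(j-1)}$ for $j\ge1$. Minkowski's inequality and (11) now bound the length $\Theta$ of the cycle:
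$$\mathbf E[\Theta^p\mid\text{earlier cycles}]^{1/p}\le(4C_0)^{1/p}+\sum_{j\ge1}\big(4C_0\lambda\,2^{-(j-1)}\big)^{1/p}=:C_1<\infty.\tag{12}$$
The constant $C_1$ does not depend on $s$. Set $\eta=1/(16C_1)$ and $s_0=\lceil2C_1\rceil$.

*Step 5 – The reward in the model.* Let $F$ be the number of cycles completed in the $s-1$ available steps. The first $F+1$ cycles of the unrestricted process last at least $s$ steps. The event $\{F\ge i-1\}$ is determined by the first $i-1$ cycles, so (12) gives
$$s\le\sum_{i\ge1}\mathbf E[\Theta_i;F\ge i-1]\le C_1(\mathbf EF+1).$$
For $s\ge s_0$, it follows that $\mathbf EF\ge s/(2C_1)$.

The round contains at least $F$ *cash* inputs. By (8), each has conditional expected base reward at least $1-4/\Lambda\ge1/2$. The expected reward of the round is therefore at least
$$\frac{s}{4C_1}-2s\eta=2\eta s.$$
For $H\ge2s$, the controller plays $\lfloor H/(2s)\rfloor\ge H/(4s)$ rounds and then rests. This proves (iii).

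*Step 6 – The loss on the system.* Let $\sigma$ be any controller with $\hat J_H(\sigma)\ge\eta H/4$. Let $\tau$ be the first time at which it completes $s$ consecutive inputs other than *rest*. At every time $t\le\tau$, the context contains a *rest*. The simulation and the system started at $x_0$ thus have the same distribution up to time $\min(\tau,H)$.

By (4) and optional stopping, the expected reward up to that time is at most zero. Each later reward is at most one, so
$$\eta H/4\le\hat J_H(\sigma)\le H\,\mathbf P(\tau<H).$$
The event $\{\tau<H\}$ has the same probability on the system. On this event, at least $s$ inputs differ from *rest*. By (5),
$$J_H(x_0,\sigma)\le-\eta s\cdot\eta/4,$$
which proves (iv). ∎

## Appendix C: Proof of Corollary 1

Take two independent copies of the four-state system, each with its own input. Under uniform training inputs, the two data streams are independent. The model $q_s$ is therefore the product of the two individual models.

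Let $\rho=1$ if, for at least one copy, the base rewards $g$ over the last $N$ steps sum to at least $N^{2/3}$. Otherwise let $\rho=0$.

*Step 1 – The system.* Inequality (4) holds for each copy under any joint controller, also when conditioning on the whole past. The sum of $N$ consecutive base rewards is thus at most one plus a zero-mean martingale sum of variance at most $4N$. By Chebyshev's inequality,
$$\mathbf E\rho\le\frac{8N}{(N^{2/3}-1)^2},$$
which is at most $\varepsilon$ for large $N$.

*Step 2 – The model.* After an initial *rest* on both copies, run the rounds of Appendix B on each, delaying the second copy by $s$ rests. From then on, every time after the first $s$ steps lies in the second half of a round for one copy. Fix such a half, and consider the $s-N$ intervals of length $N$ contained in its first $s-1$ steps.

Call a cycle *long* if it lasts more than $L=N^{1/4}$ steps. At most $s$ cycles meet this half. By (12), the expected time spent in long cycles is at most $sC_1^pL^{1-p}$. Call an interval *bad* if long cycles cover more than half of it. Each step belongs to at most $N$ intervals, so the expected number of bad intervals is at most $2sC_1^pL^{1-p}$.

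An interval that is not bad contains at least $N/(2L)-2$ complete cycles, and hence at least that many *cash* inputs. By (8), the base reward of any fixed interval is at least half its number of *cash* inputs, plus a zero-mean martingale sum of variance at most $N$. For large $N$, the probability that the interval is not bad and still earns less than $N^{2/3}$ is therefore at most
$$\epsilon_N=\frac{N}{(N^{3/4}/4-1-N^{2/3})^2}.$$

The expected average of $\rho$ over the half is consequently at least
$$1-\frac Ns-2C_1^pN^{(1-p)/4}-\epsilon_N.$$
The last two terms tend to zero as $N\to\infty$. Choosing first $N$ and then $s$ sufficiently large makes the average at least $1-\varepsilon$. ∎
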